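# FedMoS Revisited: A Short Convergence Proof and the Price of Client Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedMoS (Wang et al., INFOCOM 2023) is a federated learning method with momentum on both the clients and the server. Its main theorem asserts an $\mathcal O(T^{-2/3})$ rate under any unbiased client selection. That theorem is false as stated, so it cannot be proved at full strength. On a one-dimensional quadratic problem with two clients, the error is $\Omega(T^{-1/2})$ for every choice of parameters and $\Theta(T^{-1/3})$ for the prescribed ones. We prove a corrected theorem from two short lemmas. It has the three published terms and one more, $\mathcal O(\rho\varsigma^2T^{-1/3})$, where $\rho$ measures the sampling variance and $\varsigma^2$ the client dissimilarity. The published rate follows when $\rho=\mathcal O(T^{-1/3})$. For normalized weights drawn i.i.d. across rounds, this condition is also necessary.**

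## I. Introduction

In *federated learning* (FL), a server trains a model on data that stay with the clients. To save communication, it contacts a few clients per round and lets each take several local steps. The first measure adds *sampling noise*, and the second adds *client drift*.

FedMoS [1] uses recursive momentum and a proximal term on the clients, and Polyak momentum on the server. Theorem 1 of [1] states that the average squared gradient over $T$ rounds is then $\mathcal O(T^{-2/3})$, even under partial participation. Its proof passes through seven lemmas, with details deferred to a technical report.

A simpler proof has to deal with two issues. First, the published argument carries every local step into the global descent inequality, which entangles the two momenta. Second, a client drawn once is used for a whole round, so local steps do not average out the sampling noise. The first issue can be removed, but the second forces a change in the statement.

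In this paper, we treat a whole round as one inexact gradient evaluation and analyze the two sides separately. Our contributions are as follows.

- We prove a corrected theorem with explicit constants, using one lemma for the client and one for the server. It covers arbitrary client importance, general unbiased selection, and every fixed server momentum in $[0,1)$. No lemma of [1] is used.
- We recover both published bounds, and their mini-batch extension, whenever $\rho=\mathcal O(T^{-1/3})$. This includes full participation and $\Omega(T^{1/3})$ independent client draws per round.
- We refute the unrestricted statement, using the selection scheme of FedMoS itself, and identify a false lemma in its proof. The same argument shows that our additional term has the right order.

## II. Preliminary and Algorithm Overview

### A. Federated Learning

There are $N$ clients with importance $p_i\ge0$, where $\sum_ip_i=1$. The loss $f_i$ of client $i$ is the mean of $f_i(\cdot,\xi)$ over a finite dataset. The objective $f=\sum_ip_if_i$ has minimum $f^*$. Write $\Delta=f(x^0)-f^*$ and

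$$R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2,\qquad F_T=\frac1T\sum_{t=0}^{T-1}\big(\mathbb Ef(x^t)-f^*\big).$$

### B. FedMoS Overview

*1) Double Momentum:* In round $t$, client $i$ sets $y_0=x^t$ and $d_0=\nabla f_i(x^t)$, and computes

$$y_{\tau+1}=y_\tau-\eta d_\tau-\mu(y_\tau-x^t),\qquad 0\le\tau<I,\tag{1}$$

$$d_\tau=G_\tau(y_\tau)+(1-a)\big(d_{\tau-1}-G_\tau(y_{\tau-1})\big),\qquad 1\le\tau<I.\tag{2}$$

Here $G_\tau$ is the mean gradient on a fresh uniform mini-batch of size $B$, drawn independently of the client selection. The output is $x_{i,I}^t=y_I$. For the analysis, we define it for unselected clients as well.

The server uses weights $w_i^t\ge0$, which vanish for unselected clients. It sets

$$u^t=\beta u^{t-1}-\frac1{\eta I}\sum_iw_i^t(x^t_{i,I}-x^t),\qquad x^{t+1}=x^t-\eta Iu^t.$$

The initial buffer is left unspecified in [1], and we take $u^{-1}=0$ unless stated otherwise. Equivalently, $x^{-1}=x^0$ and

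$$x^{t+1}=x^t+\beta(x^t-x^{t-1})+\sum_iw_i^t(x^t_{i,I}-x^t).\tag{3}$$

*2) Client Selection:* Let $\mathbb E_t$ denote expectation given everything before round $t$. We assume unbiased selection, $\mathbb E_tw_i^t=p_i$. Let $\rho$ be a constant such that, for all $t$ and all fixed vectors $\theta_1,\dots,\theta_N$,

$$\mathbb E_t\Big\|\sum_i(w_i^t-p_i)\theta_i\Big\|^2\le\rho\max_i\|\theta_i\|^2.\tag{4}$$

Full participation gives $\rho=0$. The schemes proposed in [1] make $M$ independent draws and give each draw weight $1/M$. Variances add, so they satisfy (4) with $\rho=1/M$. Any unbiased scheme with bounded weights has a finite $\rho$.

## III. Convergence of Double Momentum

### A. Model Assumptions

We use the assumptions of [1]. Each holds for all clients and all points.

**Assumption 1** (Smoothness)**.** *Every $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz.*

**Assumption 2** (Bounded Variance)**.** $\mathbb E_\xi\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

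**Assumption 3** (Bounded Dissimilarity)**.** $\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.

**Assumption 4** (PL Condition)**.** $\|\nabla f(x)\|^2\ge2\zeta(f(x)-f^*)$, *with* $\zeta>0$.

In [1], Assumption 3 is printed without the square on the left, which we take to be a misprint. Our counterexample has $\varsigma=1$ and satisfies both versions.

### B. Convergence Rate

*1) Main Results:* We first record the published statement.

**Claim A** ([1, Theorem 1]; false in general)**.** *Suppose*

$$\frac{L\eta}\mu\le\frac1{158\sqrt{N\sum_ip_i^2}},\qquad L\eta\le\frac M{2048N\max_ip_i},\qquad 1\le\mu I\le\frac98,\qquad\mu\le\frac12,$$

*and let $\eta,\mu,a$ have orders $T^{-2/3},T^{-1/3},T^{-1/2}$. Under Assumptions 1–3, $R_T=\mathcal O\big((\Delta+\sigma^2+\varsigma^2)T^{-2/3}\big)$. Under Assumptions 1–4, $F_T$ obeys the same bound divided by $\zeta$.*

The parameter orders are written with $\mathcal O(\cdot)$ in [1]. We read those of $\eta$ and $\mu$ as exact, since otherwise $\eta$ could be arbitrarily small. The refutation does not depend on this reading.

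To state the corrected theorem, put

$$h=L\eta I,\qquad s=a\sigma\sqrt{I/B}.$$

**Theorem 1.** *Let $\eta>0$, $a,\mu\in[0,1]$, $\mu I\le\frac98$, $\beta\in[0,1)$, and $(1+\rho)h\le(1-\beta)^2/16$. Under Assumptions 1–3,*

$$R_T\le\frac{8L\Delta}{hT}+(1+\rho)\big(9s^2+126h^2\varsigma^2\big)+\frac{8\rho h\varsigma^2}{(1-\beta)^2}.\tag{5}$$

*Under Assumptions 1–4, $F_T$ is at most the right side of (5) divided by $2\zeta$.*

**Corollary 1.** *Take the parameters of Claim A, with $a\in[0,1]$. Suppose that $\rho\le1$ and $0\le\beta\le\frac12$. Alternatively, suppose that $\rho$ is bounded, $\beta\in[0,1)$ is fixed, and $T$ is large. Under Assumptions 1–3,*

$$R_T=\mathcal O\Big(\frac{\Delta+\sigma^2+\varsigma^2}{T^{2/3}}\Big)+\mathcal O\Big(\frac{\rho\varsigma^2}{T^{1/3}}\Big).\tag{6}$$

*Under Assumptions 1–4, $F_T$ obeys the same bound divided by $\zeta$. In particular, both conclusions of Claim A hold if $\rho=\mathcal O(T^{-1/3})$ or $\varsigma=0$.*

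*Proof.* The parameters give $h=\Theta(T^{-1/3})$ and $s^2=\mathcal O(\sigma^2T^{-2/3})$. Since $N\sum_ip_i^2\ge1$, they also give $h\le\frac98L\eta/\mu<\frac1{128}$. The stepsize condition of Theorem 1 therefore holds in either case, and (5) becomes (6). ∎

**Remark:** If $\eta$ is retuned so that $h$ has order $\min\{T^{-1/3},(\rho T)^{-1/2}\}$, then (5) gives $R_T=\mathcal O(T^{-2/3}+\sqrt{\rho/T})$.

*2) Extension:* Corollary 1 of [1] computes $d_0$ on a batch of size $\Omega(T^{2/3})$, or on the whole dataset if that is smaller. Then $\mathbb E_t\|d_0-\nabla f_i(x^t)\|^2\le\sigma_0^2$ with $\sigma_0^2=\mathcal O(\sigma^2T^{-2/3})$. The proof below allows this initial error, with $s=\sigma_0+a\sigma\sqrt{I/B}$. Thus (5) and (6) hold for this variant too. The basic algorithm has $\sigma_0=0$.

### C. Proof of Theorem 1

We will use the elementary bound

$$\sum_{k=0}^{I-1}(1-\nu)^k\ge\frac I2\qquad\text{for }0\le\nu\le1,\ \nu I\le\tfrac32.\tag{7}$$

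For $\nu>0$, the sum is at least $I(1-e^{-\nu I})/(\nu I)$. The function $(1-e^{-y})/y$ decreases and exceeds $\frac12$ at $y=\frac32$, which proves (7).

Define the effective stepsize and the normalized client update by

$$\gamma=\eta\sum_{k=0}^{I-1}(1-\mu)^k,\qquad v_i^t=\frac{x^t-x^t_{i,I}}\gamma.$$

Then $h/2\le L\gamma\le h$ and $\mu\gamma\le\eta$.

**Local momentum.** A client returns nearly its own gradient at $x^t$.

**Lemma 1.** *If $h\le\frac1{16}$, then*

$$\mathbb E_t\|v_i^t-\nabla f_i(x^t)\|^2\le4s^2+28h^2\|\nabla f_i(x^t)\|^2.$$

*Proof.* Write $x=x^t$ and $|X|=(\mathbb E_t\|X\|^2)^{1/2}$. Set

$$\varepsilon=\max_{\tau<I}|d_\tau-\nabla f_i(x)|,\qquad K=\|\nabla f_i(x)\|+\varepsilon.$$

These are finite because the dataset is finite, and $|d_\tau|\le K$. Unrolling (1) gives

$$x-y_\tau=\eta\sum_{k<\tau}(1-\mu)^{\tau-1-k}d_k.$$

So $v_i^t$ is a convex combination of the $d_k$, and $|v_i^t-\nabla f_i(x)|\le\varepsilon$. The same formula gives $|y_\tau-x|\le\gamma K$. By (1), it follows that $|y_{\tau+1}-y_\tau|\le2\eta K$.

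Let $e_\tau=d_\tau-\nabla f_i(y_\tau)$ and $H_\tau=G_\tau-\nabla f_i$. Then (2) reads

$$e_\tau=(1-a)e_{\tau-1}+\Big[aH_\tau(y_\tau)+(1-a)\big(H_\tau(y_\tau)-H_\tau(y_{\tau-1})\big)\Big].$$

The bracket has mean zero given the earlier batches, so it is orthogonal to $e_{\tau-1}$. Centering does not increase a second moment, so Assumptions 1 and 2 bound its norm $|\cdot|$ by $a\sigma/\sqrt B+2L\eta K$. Adding squares over the steps yields

$$|e_\tau|\le\sigma_0+\sqrt I\,\big(a\sigma/\sqrt B+2L\eta K\big)\le s+2hK.$$

Also $|\nabla f_i(y_\tau)-\nabla f_i(x)|\le L\gamma K\le hK$. Hence $\varepsilon\le s+3h(\|\nabla f_i(x)\|+\varepsilon)$, which gives

$$\varepsilon\le\tfrac{16}{13}\big(s+3h\|\nabla f_i(x)\|\big).$$

Squaring finishes the proof. ∎

**Global momentum.** The local steps play no further role. Put $g^t=\nabla f(x^t)$ and split the aggregate $v^t=\sum_iw_i^tv_i^t$ as $v^t=g^t+n^t+b^t$, where

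$$n^t=\sum_i(w_i^t-p_i)\nabla f_i(x^t),\qquad b^t=\sum_iw_i^t\big(v_i^t-\nabla f_i(x^t)\big).$$

We have $\mathbb E_tn^t=0$ and $\|\nabla f_i(x^t)\|^2\le2(\|g^t\|^2+\varsigma^2)$. Therefore

$$\begin{aligned}\mathbb E_t\|n^t\|^2&\le2\rho\,(\|g^t\|^2+\varsigma^2),\\ \mathbb E_t\|b^t\|^2&\le(1+\rho)\big(4s^2+56h^2(\|g^t\|^2+\varsigma^2)\big).\end{aligned}\tag{8}$$

The first line follows from (4). For the second, condition on the weights and apply the triangle inequality and Lemma 1. Then use $\mathbb E_t(\sum_iw_i^t)^2\le1+\rho$, which is (4) with all $\theta_i$ equal.

By (8) and induction, all iterates have finite second moments. For a random sequence $X$, define the norm $|X|_T=(\frac1T\sum_{t=0}^{T-1}\mathbb E\|X^t\|^2)^{1/2}$, so that $R_T=|g|_T^2$. Let $\kappa=h/(1-\beta)^2$.

**Lemma 2.** *If $\kappa\le1$, then*

$$R_T\le\frac{4L\Delta}{hT}+|b|_T^2+\kappa|v|_T^2.$$

*Proof.* Let $\delta^t=x^t-x^{t-1}$ and $\alpha=\gamma/(1-\beta)$. Note that $h/2\le L\alpha\le(1-\beta)\kappa$. By (3), $\delta^0=0$ and $\delta^{t+1}=\beta\delta^t-\gamma v^t$. Thus $|\delta|_T\le\beta|\delta|_T+\gamma|v|_T$, that is, $|\delta|_T\le\alpha|v|_T$.

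The points $z^t=x^t+\frac\beta{1-\beta}\delta^t$ satisfy $z^0=x^0$ and $z^{t+1}=z^t-\alpha v^t$. The gap $\phi^t=\nabla f(z^t)-g^t$ obeys

$$|\phi|_T\le\frac{L\beta}{1-\beta}|\delta|_T\le\beta\kappa|v|_T.$$

Since $z^t$ is determined before round $t$ and $\mathbb E_tn^t=0$, smoothness gives

$$\mathbb Ef(z^{t+1})\le\mathbb Ef(z^t)-\alpha\,\mathbb E\langle g^t+\phi^t,g^t+b^t\rangle+\frac{L\alpha^2}2\mathbb E\|v^t\|^2.$$

Apply the identity

$$2\langle g+\phi,g+b\rangle=\|g\|^2-\|\phi\|^2-\|b\|^2+\|g+\phi+b\|^2$$

and drop its last term. Summing over $t$ and using $f(z^T)\ge f^*$, we get

$$R_T\le\frac{2\Delta}{\alpha T}+|b|_T^2+(\beta^2\kappa^2+L\alpha)|v|_T^2.$$

Finally, $2/\alpha\le4L/h$ and $\beta^2\kappa^2+L\alpha\le\beta\kappa+(1-\beta)\kappa=\kappa$. ∎

**Combining the two sides.** By hypothesis, $h\le\kappa$ and $(1+\rho)\kappa\le\frac1{16}$, so both lemmas apply. Since $\mathbb E\langle g^t,n^t\rangle=0$, we have $|v|_T^2\le2R_T+2|n|_T^2+2|b|_T^2$. Insert this and (8) into Lemma 2, and use $1+2\kappa\le\frac98$:

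$$R_T\le\frac{4L\Delta}{hT}+(1+\rho)\Big(\frac92s^2+63h^2(R_T+\varsigma^2)\Big)+2\kappa R_T+4\kappa\rho(R_T+\varsigma^2).$$

The coefficient of $R_T$ on the right is at most $\frac{63}{256}+\frac14<\frac12$. Rearranging proves (5). Assumption 4 gives $F_T\le R_T/(2\zeta)$, which completes the proof of Theorem 1. ∎

## IV. The Price of Client Selection

We now show that the last term of (5) cannot be removed.

### A. Problem Formulation

Consider any unbiased scheme whose weight vectors are i.i.d. across rounds and satisfy $\sum_iw_i^t=1$. Choose vectors $\theta_i$ with $\|\theta_i\|\le1$ and $\sum_ip_i\theta_i=0$. Give every sample of client $i$ the loss

$$f_i(x,\xi)=\tfrac12\|x-\theta_i\|^2.\tag{9}$$

Then $\nabla f(x)=x$ and $F_T=R_T/2$. Assumptions 1–4 hold with $L=\zeta=\varsigma=1$ and $\sigma=0$. We start from a unit vector $x^0$, so $\Delta=\frac12$.

The sampled centers $\bar\theta^t=\sum_iw_i^t\theta_i$ are i.i.d. with mean zero. Let $V=\mathbb E\|\bar\theta^t\|^2$, and suppose $V>0$.

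### B. Lower Bounds

**Theorem 2.** *Run FedMoS on (9).*

*(a) For all real $\eta\ne0,\mu,a,\beta$ and all positive integers $I,B,T$,*

$$R_T\ge\frac1{1+2\sqrt{T/V}}.\tag{10}$$

*(b) Suppose $\beta\ge0$, $0\le\mu\le\frac12$, $\mu I\le\frac98$, and $0<h\le\frac1{16}$. Then, for any fixed initial buffer $u^{-1}$,*

$$\mathbb E\|\nabla f(x^t)\|^2\ge\frac{hV}8\qquad\text{for all }t\ge1+\frac2h.\tag{11}$$

*Proof.* Batch gradients are exact, so (2) gives $d_\tau=y_\tau-\theta_i$ by induction. Then (1) gives

$$x^t_{i,I}-x^t=-q(x^t-\theta_i),\qquad q=\eta\sum_{k=0}^{I-1}(1-\mu-\eta)^k,$$

and (3) becomes

$$x^{t+1}=x^t+\beta(x^t-x^{t-1})-q(x^t-\bar\theta^t).\tag{12}$$

This recursion is linear with constant coefficients. For $x^{-1}=x^0$, there are therefore deterministic scalars $r_t,c_j$, with $r_0=1$, such that for any inputs

$$x^t=r_tx^0+\sum_{j=1}^tc_j\bar\theta^{t-j}.$$

If every input $\bar\theta^t$ equals $x^0$, the solution of (12) is constant. Hence $r_t+\sum_{j=1}^tc_j=1$, that is, $c_j=r_{j-1}-r_j$. For the actual inputs, independence gives

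$$\mathbb E\|x^t\|^2=r_t^2+V\sum_{j=1}^tc_j^2.\tag{13}$$

Each decrease in the mean error thus adds to the variance.

(a) Choose $k<T$ with $\mathbb E\|x^k\|^2\le R_T$. By (13),

$$r_k^2\le R_T,\qquad\sum_{j=1}^kc_j^2\le\frac{R_T}V,\qquad\sum_{j=0}^kr_j^2\le TR_T.$$

Telescoping and the Cauchy–Schwarz inequality give

$$1=r_k^2+\sum_{j=1}^kc_j(r_{j-1}+r_j)\le R_T+2\sqrt{R_T/V}\,\sqrt{TR_T},$$

which is (10).

(b) Here $h=\eta I$, and (7) with $\nu=\mu+\eta$ gives $q\ge h/2$. Changing $u^{-1}$ changes only the mean of $x^t$. It therefore suffices to bound the variance term in (13).

Setting $c_0=0$, we read from (12) that $c_{j+1}=\beta c_j+qr_j$. So $c_j\ge q/2$ as long as $r_0,\dots,r_{j-1}\ge\frac12$. It follows that there is a first index $k$ with $r_k<\frac12$, and that $k\le1+1/q\le1+2/h$. For $t\ge k$,

$$\sum_{j=1}^tc_j^2\ge\frac q2\sum_{j=1}^kc_j=\frac q2(1-r_k)\ge\frac h8.\qquad∎$$

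**Corollary 2.** *For a scheme as in Section IV-A, let $\rho$ be the least constant in (4). The scheme may depend on $T$. Either conclusion of Claim A can hold uniformly over the instances (9) only if $\rho=\mathcal O(T^{-1/3})$.*

*Proof.* We may assume $\rho>0$. By compactness, some $\theta_i'$ with $\max_i\|\theta_i'\|=1$ attain equality in (4). The vectors $\theta_i=\frac12(\theta_i'-\sum_jp_j\theta_j')$ are admissible in (9) and give $V=\rho/4$. By (10), $R_T=2F_T\ge(1+4\sqrt{T/\rho})^{-1}$. This is $\mathcal O(T^{-2/3})$ only if $\rho=\mathcal O(T^{-1/3})$. ∎

On the same instance, the right side of (11) is $\rho h/32$. For fixed $\beta$, this matches the last term of (5) up to a constant.

## V. Evaluation of the Published Claim

This section uses exact calculation rather than experiments.

### A. Evaluation Setup

Let $N$ be a multiple of $2M$, and let $p_i=1/N$. Number the clients in the order in which the adaptive selection scheme [1, Algorithm 2] processes them. That scheme then forms $M$ consecutive blocks of $N/M$ clients and draws one client uniformly from each.

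Take (9) in dimension one with $\theta_i=(-1)^i$ and $x^0=1$. Each $\bar\theta^t$ is a mean of $M$ independent uniform signs, so $V=1/M$. The smallest case is $N=2$, $M=1$. The sizes $N=500$, $M=25$ used in the experiments of [1] also qualify.

### B. Performance of FedMoS

This instance does not depend on $T$. For large $T$, the choice $\eta=T^{-2/3}$, $I=\lceil T^{1/3}\rceil$, $\mu=1/I$, $a=T^{-1/2}$ meets every hypothesis of Claim A. Yet for these and all other parameters, Theorem 2(a) gives

$$R_T=2F_T\ge\frac1{1+2\sqrt{MT}}.$$

**Both conclusions of Claim A are therefore false.**

For the prescribed parameters and fixed $\beta\in[0,1)$, (11) applies to all but $\mathcal O(T^{1/3})$ rounds. Together with Corollary 1, it shows that the true rate is $\Theta(T^{-1/3})$. A different initial buffer cannot improve this order. The best tuning gives $\Theta(T^{-1/2})$, by (10) and the remark after Corollary 1.

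### C. Where the Published Proof Fails

When $\sigma=0$ and $u^{-1}=0$, Lemma 6 of [1] asserts that

$$\mathbb E\|u^0\|^2\le\frac{512\max_ip_i}{3\mu MI^2}\sum_i\|\nabla f_i(x^0)\|^2+\frac4{3I}\sum_{\tau=0}^{I-1}\mathbb E\|\bar d_\tau\|^2,$$

where $\bar d_\tau$ is the $p$-weighted mean of the clients' directions $d_\tau$.

Take $N=2$, $M=1$ and the parameters above, but start at $x^0=0$. The two clients have opposite directions, so $\bar d_\tau=0$ and the right side equals $512/(3I)$. The left side equals $(q/h)^2\ge\frac14$. The inequality thus fails once $I\ge683$. It reduces the sampling variance by a factor of order $I$, although all $I$ steps share one draw of clients.

## VI. Related Work

**Momentum-based algorithms.** The ingredients of our upper bound are known. The error recursion in Lemma 1 is that of STORM [2]. Writing a local update as a convex combination of directions follows FedNova [3], and treating the aggregate as a gradient for the server follows [4]. The sequence $z^t$ is a standard device for heavy-ball methods [5], [6]. Our simplification is to bound a whole local run by one scalar inequality, and the server's lag by one triangle inequality. We know of no earlier correction or shorter analysis of FedMoS. Statements from [1] refer to the conference paper; we have not consulted its technical report.

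**Client selection.** The closest earlier bound is Theorem 1 of Jhunjhunwala et al. [7] for FedAvg. Like (5), it has a drift term quadratic in the stepsize and a participation term linear in it. Fraboni et al. [8] treat general unbiased weights, and Wang et al. [9] recently analyzed FedAvg without bounded dissimilarity. Das et al. [10] had already argued that client-side variance reduction alone does not improve on $T^{-1/2}$ under partial participation. They reach $T^{-2/3}$ by also using STORM-type momentum on the server, which differs from the Polyak momentum of FedMoS.

**Lower bounds.** Drori and Shamir [11] prove lower bounds of the same order as (10) for SGD, including on convex quadratics. Ganesh et al. [12] study the failure of momentum to improve sample complexity on quadratics. Theorem 2 is an elementary result of this kind for FedMoS. The last step in part (a) is the usual proof of the discrete Agmon inequality.

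## VII. Conclusion

The main theorem of [1] fails under general partial participation. Two short lemmas prove it once a sampling term is added, and a quadratic example shows that this term has the right order. For normalized weights drawn i.i.d. across rounds, the published $\mathcal O(T^{-2/3})$ guarantee holds exactly when the sampling variance is $\mathcal O(T^{-1/3})$. These results concern the theoretical guarantee and do not contradict the empirical comparisons in [1].

## References

[1] X. Wang, Y. Chen, Y. Li, X. Liao, H. Jin, and B. Li, "FedMoS: Taming Client Drift in Federated Learning with Double Momentum and Adaptive Selection," in *Proc. IEEE INFOCOM*, 2023.

[2] A. Cutkosky and F. Orabona, "Momentum-Based Variance Reduction in Non-Convex SGD," in *Proc. NeurIPS*, 2019.

[3] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the Objective Inconsistency Problem in Heterogeneous Federated Optimization," in *Proc. NeurIPS*, 2020.

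[4] S. J. Reddi et al., "Adaptive Federated Optimization," in *Proc. ICLR*, 2021.

[5] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global Convergence of the Heavy-Ball Method for Convex Optimization," in *Proc. ECC*, 2015.

[6] H. Yu, R. Jin, and S. Yang, "On the Linear Speedup Analysis of Communication Efficient Momentum SGD for Distributed Non-Convex Optimization," in *Proc. ICML*, 2019.

[7] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the Variance Due to Partial Client Participation in Federated Learning," in *Proc. UAI*, 2022.

[8] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A General Theory for Client Sampling in Federated Learning," arXiv:2107.12211.

[9] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On Federated Averaging with Partial Participation under the ABC Variance Condition," arXiv:2611.14239, 2026.

[10] R. Das, A. Acharya, A. Hashemi, S. Sanghavi, I. S. Dhillon, and U. Topcu, "Faster Non-Convex Federated Learning via Global and Local Momentum," in *Proc. UAI*, 2022; arXiv:2012.04061.

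[11] Y. Drori and O. Shamir, "The Complexity of Finding Stationary Points with Stochastic Gradient Descent," in *Proc. ICML*, 2020.

[12] S. Ganesh, R. Deb, G. Thoppe, and A. Budhiraja, "Does Momentum Help? A Sample Complexity Analysis," arXiv:2110.15547.
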